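# Cooperation in lot-sizing networks with heterogeneous concave costs: the effect of the network on stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several firms pool their demands for one product and share their ordering, storage and shipping technologies. The product comes from a single source through an uncapacitated network with nondecreasing concave costs. We determine the connected undirected graphs on which every such game has a nonempty core: they are exactly the series-parallel graphs, that is, those with no $K_4$ minor. On these graphs the multicommodity relaxation is exact, and its dual gives a core allocation by unit prices. For explicitly given piecewise linear costs, the prices can be computed in polynomial time. We then study lot-sizing with $m$ storage sites, where the core may be empty already for $m=2$. Stable unit prices always recover at least the fraction $1/(8m)$ of the total cost, for any horizon and any number of firms, and the loss can be confined to the setup costs. For every $m\ge2$ there are situations in which no stable allocation recovers more than the fraction $4/(m+1)$.

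## 1 Introduction

Lot-sizing models weigh the savings of large orders against the cost of moving goods between periods. Since Zangwill (1969) they have been viewed as concave-cost flow problems with a single source. When several firms operate such a system jointly, they need a division of its cost that no group of them can improve upon alone.

Van den Heuvel et al. (2007) prove that such a division exists for one storage site with common costs and no backlogging. Chen and Zhang (2016) allow concave ordering costs with linear holding and backlogging costs, and compute a core allocation by duality. Guardiola et al. (2009) treat heterogeneous linear costs without setups.

Our starting point is Guardiola et al. (2021a). In their setup-inventory games (henceforth, SI-games), a coalition uses the best setup, purchasing, holding and backlogging costs of its members. They prove that SI-games are totally balanced. They also propose two lines of research: wider classes of inventory situations with explicit solutions, and the relation between cores with and without setup costs.

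Two groups of results on networks are close to ours. Facility location games on trees have nonempty cores (Kolen, 1983; Goemans and Skutella, 2004), but there only the arcs leaving the source carry setups. The directed Steiner tree relaxation is exact on series-parallel graphs (Prodon et al., 1985; Goemans, 1994), but there the arcs carry no unit costs. Schaffers (1990) gives a polynomial algorithm for single-source network design on the same graphs.

For several sites, Li et al. (2014) obtain approximate cost recovery under a condition on the costs. Without such conditions, the greedy set cover argument loses a factor logarithmic in the number of firms. Quasi-uniform sampling removes this logarithm from covering problems of low complexity (Varadarajan, 2010; Chan et al., 2012), including covering by balls in planar graphs (Browne and Chang, 2026). Those problems have a single layer of setups. Meir et al. (2013) and Bousquet et al. (2015) relate stability to treewidth, but their graph restricts the coalitions that may form. Here every coalition may form.

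In this paper we extend SI-games to uncapacitated single-source networks with nondecreasing concave costs. There are two contributions.

1. Every game on a given connected graph has a nonempty core if and only if the graph has no $K_4$ minor (Theorem 4.2). The core allocation is read from a linear program. This contains the main theorem of Guardiola et al. (2021a) and identifies all the graphs to which it extends. To our knowledge the characterization is new.

2. If the network without its source has treewidth at most $w\ge 1$, stable unit prices cover what the consortium would pay with all setups divided by $8w$ and unit costs unchanged (Theorem 5.3). For $m$ sites, the worst-case recoverable fraction has exact order $1/m$ (Corollary 5.4).

## 2 Model

A *network situation* consists of the following data.

- A finite set $N$ of firms.
- A finite digraph with node set $V\cup\{0\}$ and arc set $E$, where $0$ is the source.
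- A demand vector $d^i\in\mathbb R_+^V$ for each firm. Nodes with positive demand are reachable from $0$.
- For each nonempty coalition $S$ and arc $e$, a concave nondecreasing function $g^S_e:\mathbb R_+\to\mathbb R_+$ with $g^S_e(0)=0$. A jump at zero represents a setup. We require $g^R_e\le g^S_e$ whenever $S\subseteq R$.

The last condition expresses the sharing of technologies. It holds if a coalition takes the minimum of its members' cost functions, and also if it takes the minimum of each cost parameter separately.

Write $d^S=\sum_{i\in S}d^i$. The *network game* has $c(\varnothing)=0$ and

$$
c(S)=\min\Big\{\sum_{e\in E} g^S_e(q_e):\ q\ge0,\ \sum_{e\text{ into }v}q_e-\sum_{e\text{ out of }v}q_e=d^S_v\ \ (v\in V)\Big\}.
$$

A vector $x\in\mathbb R^N$ is *stable* if $x(S):=\sum_{i\in S}x_i\le c(S)$ for all $S\subseteq N$. The *core* consists of the stable vectors with $x(N)=c(N)$. A game is *totally balanced* if all its subgames have nonempty cores. Borrowing a term from Guardiola et al. (2021b), we call $x$ *unitary* if $x_i=p\cdot d^i$ for one price vector $p\in\mathbb R^V$.

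An *$m$-site situation* with horizon $T$ has a node $(s,t)$ for each site $s\le m$ and period $t\le T$. Its arcs are chosen among:

- ordering arcs $0\to(s,t)$;
- shipping arcs $(s,t)\to(s',t)$;
- holding arcs $(s,t)\to(s,t+1)$;
- backlogging arcs $(s,t+1)\to(s,t)$.

Every SI-game comes from a one-site situation.

Put $d=d^N$ and $W=\{v:d_v>0\}$. Let $C(d')$ be the least cost of meeting a demand $d'$ with the technology $g^N$. By concavity, some optimal flow is supported on an arborescence rooted at $0$ (Zangwill, 1968). Each arc then carries a sum of components of $d'$.

Our results involve $C$ at finitely many demand vectors. We may therefore interpolate each $g^N_e$ linearly between the corresponding sums without changing these values. So we assume from now on that

$$
g^N_e(q)=\min_{o\in O_e}(f_o+\ell_oq)\qquad(q>0),
$$

with $O_e$ finite and $f_o,\ell_o\ge0$. We regard each $o\in O_e$ as a separate copy of $e$, called a *channel*, with setup cost $f_o$ and length $\ell_o$.

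A *plan* is a set $H$ of channels. Let $f(H)$ be its total setup cost, and let $D_H(v)$ be the distance from $0$ to $v$ in $H$. With the convention $0\cdot\infty=0$,

$$
C(d')=\min_H\Big\{f(H)+\sum_v d'_vD_H(v)\Big\}. \tag{1}
$$

We have $C(d^S)\le c(S)$ and $C(d)=c(N)$. Hence prices $p$ give a stable unitary vector whenever

$$
p\cdot d'\le C(d')\qquad\text{for all }0\le d'\le d. \tag{2}
$$

This passage to the best technology is the reduced situation of Guardiola et al. (2021a).

## 3 Cooperation on series-parallel networks

A situation is *on* an undirected graph $\Gamma$ with vertex set $V\cup\{0\}$ if every arc joins two adjacent vertices of $\Gamma$.

A *2-tree* is built from one edge by repeatedly adding a vertex adjacent to both ends of an existing edge. We use two standard facts (Wald and Colbourn, 1983; Diestel, 2017).

- A graph with at least two vertices and no $K_4$ minor is a spanning subgraph of a 2-tree.
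- A 2-tree with at least three vertices has at least two vertices of degree two. Each has adjacent neighbours, and deleting it leaves a 2-tree.

Van den Heuvel et al. (2007) and Guardiola et al. (2021a) rearrange the orders of many coalitions into $r$ complete plans. We rearrange the channels of every arc. The difficulty is that one rearrangement must suit all destinations at once.

Fix an integer $r\ge1$. In a *list network*, each arc has a list $X=(X_1\le\dots\le X_r)$ of nonnegative lengths. Write $X[n]=X_1+\dots+X_n$, with $X[0]=0$. A *schedule* distributes each list bijectively among the scenarios $1,\dots,r$. Let $D_j(v)$ be the distance from $0$ to $v$ in scenario $j$.

Consider $r$ walks from $0$, none of which repeats an arc. Their *joint length* is obtained by charging $X[n]$ for an arc with list $X$ that is used by $n$ of them. Shortening the walks to paths does not increase it. If the $j$-th walk is measured in scenario $j$ of any schedule, the total is at least the joint length.

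Let $M_{ab}(z)$ be the least joint length of $r$ walks, of which $z$ end at $a$ and $r-z$ end at $b$. A schedule is *tight at* $\{a,b\}$ if, for each $z=0,\dots,r$, there is a set $J$ of $z$ scenarios with

$$
\sum_{j\in J}D_j(a)+\sum_{j\notin J}D_j(b)\le M_{ab}(z). \tag{3}
$$

Equality then holds in (3). For a single destination, this link between extremal couplings and path problems goes back to Meilijson and Nádas (1979).

**Lemma 3.1.** *Let $\Gamma$ be a 2-tree containing $0$. Suppose that a list network on $\Gamma$ has at least one arc in each direction along every edge. Then some schedule is tight at all edges of $\Gamma$.*

**Proof.** Parallel arcs with the same direction can be merged into one arc that keeps their $r$ smallest entries. This does not increase any $M_{ab}(z)$. Given a schedule for the merged arc, return each entry to its original arc in the same scenario, and distribute the discarded entries arbitrarily. No distance increases. So we may assume that each edge carries exactly one arc in each direction.

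We use induction on the number of vertices. If $\Gamma$ is the edge $\{0,a\}$, every schedule is tight: send to $a$ the scenarios with the smallest entries.

Otherwise, let $v\ne0$ have exactly two neighbours $a$ and $b$. Let $X,Y,X',Y'$ be the lists of $a\to v$, $v\to b$, $b\to v$, $v\to a$, respectively. Let $G^\circ$ be the network without $v$. Obtain $G'$ from $G^\circ$ by adding two *new arcs*: $a\to b$ with list $L_i=X_i+Y_i$, and $b\to a$ with list $L'_i=X'_i+Y'_i$.

By induction, $G'$ has a schedule that is tight at all edges. Let $L(j)$ and $L'(j)$ be the entries of the new arcs in scenario $j$. Let $\alpha_j$ and $\beta_j$ be the distances to $a$ and $b$ within $G^\circ$ in that scenario. Write $M^\circ(u)$ for the value of $M_{ab}(u)$ in $G^\circ$. The sets

$$
P=\{j:\alpha_j+L(j)<\beta_j\},\qquad Q=\{j:\beta_j+L'(j)<\alpha_j\}
$$

are disjoint. Put $s=|P|$ and $s'=|Q|$.

*Step 1: ordering the scenarios.* Let $J$ satisfy (3) in $G'$, and put $J^\circ=(J\cup P)\setminus Q$. The shortest path counted for scenario $j$ can be chosen as follows. It runs in $G^\circ$ to $a$ if $j\in J^\circ$, and to $b$ otherwise. It then takes a new arc exactly when $j\in P\setminus J$ or $j\in Q\cap J$.

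The parts lying in $G^\circ$ have total length $M^\circ(|J^\circ|)$. Otherwise we could replace them by an optimal family, append the same numbers of new arcs, and obtain a joint length below the minimum. For the same reason, the entries used on each new arc are the smallest of its list.

Apply this first to $J=\varnothing$ and to $J=\{1,\dots,r\}$. The scenarios in $P$ hold the $s$ smallest entries of $L$, and those in $Q$ hold the $s'$ smallest entries of $L'$. Minimality also gives, for every $u=0,\dots,r$,

$$
\begin{aligned}
M^\circ(s)+L[s]&\le M^\circ(u)+L[u],\\
M^\circ(r-s')+L'[s']&\le M^\circ(u)+L'[r-u].
\end{aligned}\tag{4}
$$

Next sort the scenarios by increasing $D_j(a)-D_j(b)$, computed in $G'$. Every initial segment $J$ minimizes the left side of (3) among sets of its size, so it satisfies (3). As $J$ grows, $J^\circ$ grows from $P$ to the complement of $Q$, by at most one element at a time.

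We can therefore renumber the scenarios so that $P$ comes first, $Q$ comes last, and

$$
\sum_{j\le u}\alpha_j+\sum_{j>u}\beta_j=M^\circ(u)\qquad(s\le u\le r-s'). \tag{5}
$$

Within $P$ and $Q$ we number them so that $L(j)=L_j$ for $j\in P$ and $L'(j)=L'_{r+1-j}$ for $j\in Q$.

*Step 2: the new schedule.* Keep the schedule on $G^\circ$, and give scenario $j$ the entries

$$
X_j,\qquad Y_j,\qquad X'_{r+1-j},\qquad Y'_{r+1-j}.
$$

Shortest paths in $G'$ need the new arc $a\to b$ only in scenarios of $P$, and the new arc $b\to a$ only in scenarios of $Q$. In those scenarios the route through $v$ now has the same length. Thus no distance to an old vertex increases.

Moreover, paths to old vertices in the original network become paths in $G'$ with the same joint length. The schedule is therefore tight at all old edges.

*Step 3: the edges at $v$.* Fix $z$, and take paths attaining $M_{av}(z)$. Each consists of a path in $G^\circ$ to $a$ or $b$, possibly followed by $a\to v$, by $b\to v$, or by $b\to v\to a$.

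Suppose that $u$ of the parts in $G^\circ$ end at $a$. Then $r-u$ paths use $b\to v$. The number using $a\to v$, minus the number using $v\to a$, is $u-z$. Hence $M_{av}(z)\ge M^\circ(u)+K(u)$, where

$$
K(u)=X[(u-z)^+]+X'[r-u]+Y'[(z-u)^+].
$$

Since the lists are nondecreasing and $0\le z\le r$, for $1\le i\le r$ we have

$$
K(i)-K(i-1)\le L_i,\qquad K(i-1)-K(i)\le L'_{r+1-i}.
$$

If $u<s$, the first inequality and (4) give

$$
K(s)-K(u)\le L[s]-L[u]\le M^\circ(u)-M^\circ(s).
$$

If $u>r-s'$, the second inequality and (4) give

$$
K(r-s')-K(u)\le L'[s']-L'[r-u]\le M^\circ(u)-M^\circ(r-s').
$$

So $M_{av}(z)\ge M^\circ(u)+K(u)$ holds for some $u$ with $s\le u\le r-s'$.

For this $u$, route the scenarios $j\le u$ to $a$ and the others to $b$, within $G^\circ$. By (5), this costs $M^\circ(u)$. Extend all scenarios $j>u$ along $b\to v$. Extend the first $(u-z)^+$ scenarios along $a\to v$, and the last $(z-u)^+$ along $v\to a$.

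These extensions cost exactly $K(u)$, and exactly $z$ walks end at $a$. The schedule is thus tight at $\{a,v\}$. Exchanging $a$ with $b$ and reversing the numbering gives tightness at $\{b,v\}$. ∎

**Example 3.2.** Take the triangle on $0,a,b$ with $r=2$. Each of the first four columns below is a list, distributed according to a tight schedule.

| Scenario | $0\to a$ | $0\to b$ | $a\to b$ | $b\to a$ | $D_j(a)$ | $D_j(b)$ |
|---|---|---|---|---|---|---|
| 1 | 0 | 5 | 1 | 9 | 0 | 1 |
| 2 | 5 | 0 | 9 | 2 | 2 | 0 |

The total distances are $2$ and $1$. Giving all the small entries to one scenario would make both totals $5$.

We now apply the lemma to the multicommodity relaxation of Rardin and Choe (1979):

$$
\begin{aligned}
(MC)\qquad\min\ &\sum_of_oy_o+\sum_{t\in W}d_t\sum_o\ell_o\xi^t_o\\
\text{s.t. }&\xi^t\text{ is a unit flow from }0\text{ to }t,\qquad 0\le\xi^t\le y\qquad(t\in W).
\end{aligned}
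$$

**Theorem 3.3.** *For every network situation on a graph with no $K_4$ minor, the optimal value of $(MC)$ is $c(N)$.*

**Proof.** Every plan that reaches $W$ gives a feasible solution, so the value is at most $c(N)$ by (1).

For the converse, take an optimal vertex $(y,\xi)$. It is rational, so $ry$ and all $r\xi^t$ are integral for some $r$. Choose $\Lambda$ larger than every number $r\sum_o\ell_o\xi^t_o$.

Extend the graph to a 2-tree. For each ordered pair $(u,v)$ of adjacent vertices, collect $ry_o$ copies of $\ell_o$ for each channel $o$ from $u$ to $v$. Add $r$ dummy entries $\Lambda$, and keep the $r$ smallest entries as the list of $u\to v$.

The integral flow $r\xi^t$ contains $r$ paths to $t$ that together use each channel $o$ at most $ry_o$ times. Their joint length is at most $r\sum_o\ell_o\xi^t_o$. The schedule of Lemma 3.1 therefore satisfies

$$
\sum_{j=1}^rD_j(t)\le r\sum_o\ell_o\xi^t_o<\Lambda\qquad(t\in W).
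$$

In particular, shortest paths to $W$ use no dummy entry.

Let $H_j$ be the set of channels whose entries go to scenario $j$. Then $D_{H_j}(t)=D_j(t)$ for $t\in W$, and $\sum_jf(H_j)\le r\sum_of_oy_o$. The average cost of these $r$ plans is at most the value of $(MC)$, and each costs at least $c(N)$. ∎

## 4 Unitary Owen points

As in Owen (1975) and Chen and Zhang (2016), an exact relaxation provides prices. After scaling the variables of commodity $t$ by $d_t$, the dual of $(MC)$ is

$$
\begin{aligned}
(DMC)\qquad\max\ &\sum_{t\in W}d_t\pi^t_t\\
\text{s.t. }&\pi^t_v-\pi^t_u\le\ell_o+\sigma^t_o&&(t\in W,\ o\text{ from }u\text{ to }v),\\
&\sum_{t\in W}d_t\sigma^t_o\le f_o&&(\text{all }o),\\
&\pi^t_0=0,\quad\sigma\ge0.
\end{aligned}
$$

Here $\sigma^t_o$ is the contribution of one unit demanded at $t$ to the setup of channel $o$.

**Proposition 4.1.** *Consider a network situation on a graph with no $K_4$ minor. For every optimal solution of $(DMC)$, the vector $x_i=\sum_{t\in W}\pi^t_td^i_t$ belongs to the core. If the demands and channels are listed with rational data, such a vector can be computed in polynomial time.*

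**Proof.** Put $p_t=\pi^t_t$ on $W$ and $p_t=0$ elsewhere. If a plan $H$ reaches $t\in W$, summing the first constraints along a shortest path gives $p_t\le D_H(t)+\sum_{o\in H}\sigma^t_o$. For $0\le d'\le d$, the second constraints then give

$$
p\cdot d'\le\sum_td'_tD_H(t)+f(H).
$$

This proves (2), so $x$ is stable. Duality and Theorem 3.3 give $x(N)=c(N)$. Finally, $(DMC)$ has polynomial size. ∎

**Theorem 4.2.** *Let $\Gamma$ be a connected graph with a designated source. The following statements are equivalent.*

1. *$\Gamma$ has no $K_4$ minor.*
2. *Every network game on $\Gamma$ is totally balanced and has a unitary core allocation.*
3. *Every network game on $\Gamma$ with three firms and a common technology has a nonempty core.*

**Proof.** Subgames of a network game on $\Gamma$ are again network games on $\Gamma$. So Proposition 4.1 shows that 1 implies 2. Clearly 2 implies 3.

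Suppose that $\Gamma$ has a $K_4$ minor, given by four disjoint, connected, pairwise adjacent vertex sets. Since $\Gamma$ is connected, we can enlarge one of them along a path so that it contains the source. Call that set $B_0$ and the others $B_1,B_2,B_3$.

We embed the familiar odd-cycle example of facility location, using only the following arcs:

- free arcs in both directions along the edges inside each $B_i$;
- one arc from $B_0$ to each of $B_1,B_2,B_3$, with setup cost $2$ and no unit cost;
- one arc for each of $B_1\to B_2$, $B_2\to B_3$ and $B_3\to B_1$, with unit cost $1$ and no setup cost.

Firm $i$ demands one unit at a vertex of $B_i$. Every pair of firms has cost $3$. The grand coalition pays $5$, $5$ or $6$ with one, two or three setups, so $c(N)=5$. Adding the constraints of the three pairs gives $x(N)\le9/2$ for every stable $x$. The core is empty, so 3 implies 1. ∎

The graph of a one-site situation is contained in a path together with a source adjacent to all its vertices. This is a 2-tree. Hence SI-games remain totally balanced when ordering, holding and backlogging costs are all concave.

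The same holds when each of these operations is replaced by any series-parallel arrangement of intermediate stages, with demands and setups of their own. Tree networks with production at every node and concave shipping costs are also covered.

## 5 Several sites and stability

A second storage site can destroy the core, even if goods move in one direction only.

**Example 5.1.** A plant supplies a retailer over four periods. Orders are placed only at the plant, purchasing is free, and there is no backlogging. Three firms have the same costs.

| Period | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Setup at the plant | 10 | 10 | 10 | 10 |
| Unit shipping cost | 0 | 1 | 0 | 0 |
| Unit holding cost, plant | 10 | 1 | 0 | – |
| Unit holding cost, retailer | 0 | 0 | 10 | – |
| Demand at the retailer | 0 | 1 (firm 1) | 10 (firm 2) | 1 (firm 3) |

Single orders in periods 1, 3 and 2 give $c(\{1,2\})=10$, $c(\{2,3\})=10$ and $c(\{1,3\})=12$, respectively. For the grand coalition, a single order costs $20$ in period 1 and $22$ in period 2, and two orders cost at least $20$. Thus $c(N)=20$, whereas every stable vector has $x(N)\le16$.

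We now bound this loss. A graph has treewidth at most $w$ exactly when it is a subgraph of a chordal graph whose cliques have at most $w+1$ vertices. Such chordal graphs are closed under edge contraction. Their vertices can be ordered so that the later neighbours of each vertex form a clique (Diestel, 2017).

**Lemma 5.2.** *Let $\varphi$ be any colouring, not necessarily proper, of the vertices of a graph of treewidth at most $w$. There are sets of colours $B(v)$, with $\varphi(v)\in B(v)$ and $|B(v)|\le w+1$, that have the following property. If a nonempty connected vertex set $K$ uses at most two colours, then one of its colours belongs to $B(v)$ for all $v\in K$.*

**Proof.** Pass to a chordal supergraph as above, and contract all edges whose ends have equal colours. It suffices to treat the resulting graph, whose colouring is proper. Order its vertices as above. Let $B(v)$ consist of the colours of $v$ and of its later neighbours.

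Let $v^*$ be the last vertex of $K$, and take a shortest path in $K$ from another vertex $v$ to $v^*$. The earliest vertex of this path cannot be internal, because its two neighbours on the path would be adjacent. Hence it is $v$.

So $v$ has a later neighbour in $K$, and $B(v)$ contains both colours of $K$. The colour of $v^*$ has the required property. ∎

**Theorem 5.3.** *Consider a network situation whose underlying graph, after deleting the source, has treewidth at most $w$, where $w\ge1$. Put $\kappa=8w$. There is a stable unitary vector $x$ with*

$$
x(N)\ \ge\ \frac{C(\kappa d)}{\kappa}\ =\ \min_H\Big\{\frac{f(H)}{\kappa}+\sum_td_tD_H(t)\Big\}\ \ge\ \frac{c(N)}{\kappa}.
$$

The proof buys a random sample of fractional plans and shows that the remaining problem needs only half the setup cost. Sampling and repairing is the scheme behind Varadarajan (2010), and the counting in Step 3 is of the kind used by Clarkson and Shor (1989). Lemma 5.2 is what allows setups at every stage of a route.

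**Proof.** *Step 1: prices and fractional plans.* Give each plan $H$ a weight $\lambda_H\ge0$, and let $a_t(\rho)$ be the total weight of the plans with $D_H(t)\le\rho$. Define

$$
\Phi(f)=\min_\lambda\Big\{\sum_H\lambda_Hf(H)+\sum_{t\in W}d_t\int_0^\infty(1-a_t(\rho))^+\,d\rho\Big\}.
$$

The integral is the least value of $\sum_H\mu_{tH}D_H(t)$ subject to $\sum_H\mu_{tH}=1$ and $0\le\mu_{tH}\le\lambda_H$, where $H$ ranges over the plans reaching $t$. So $\Phi(f)$ is the value of a linear program with rational constraints.

By duality, there are prices $p$ with $p\cdot d=\Phi(f)$ and

$$
\sum_{t\in W}d_t\,(p_t-D_H(t))^+\le f(H)\qquad\text{for every plan }H.
$$

These prices satisfy (2). Let $\Psi(f)$ be the minimum in the statement. It remains to prove $\Psi(f)\le\Phi(f)$. We do so by induction on the number of channels with positive setup cost, keeping lengths and demands fixed.

Take a rational optimal $\lambda$, and replace each plan by a shortest-path arborescence inside it. Splitting the weights, we obtain a family $(A_j)_{j\in J}$ of arborescences, all with the same weight $\varepsilon<1/(4w)$. Write $D_j=D_{A_j}$ and $F=\varepsilon\sum_jf(A_j)$.

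If $F=0$, the union of the $A_j$ shows that $\Psi(f)\le\Phi(f)$. This includes the base of the induction. Assume from now on that $F>0$.

*Step 2: a sample and a new fractional solution.* For each $X\subseteq J$, colour every node $v\in V$ reached by some $A_j$, $j\in X$. Its colour $\varphi_X(v)$ is an index $j\in X$ minimizing $D_j(v)$. Apply Lemma 5.2 to the graph induced by the coloured nodes, and fix the resulting sets $B_X(v)$.

For $j\in X$ and a node $v\ne0$ of $A_j$, put

$$
I_X(j,v)=\{i\in B_X(v)\setminus\{j\}:\ \varphi_X(v)\in\{i,j\}\}.
$$

This set has at most $w$ elements if $\varphi_X(v)=j$, and at most one otherwise.

Choose $Z\subseteq J$ by including each index independently with probability $\eta=4w\varepsilon$. Let $H_Z=\bigcup_{j\in Z}A_j$. Obtain $f^Z$ from $f$ by setting the setup costs in $H_Z$ to zero. For $j\notin Z$ and a node $v\ne0$ of $A_j$, define

$$
\omega_j(v)=\frac\varepsilon2+\varepsilon\,\big|\{i\notin Z:\ i\in I_{Z\cup\{i,j\}}(j,v)\}\big|.
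$$

For $0<\theta\le\varepsilon|J|$, let $H_{j,\theta}$ consist of $H_Z$ and the channels of $A_j$ that enter a node $v$ with $\omega_j(v)\ge\theta$.

The new fractional solution gives weight $1$ to $H_Z$, and weight $2\varepsilon\,d\theta$ to $H_{j,\theta}$ for each $j\notin Z$. Only finitely many distinct plans occur. Let $F'$ be its setup cost under $f^Z$, and let $a'_t(\rho)$ be its weight on plans that reach $t$ within distance $\rho$.

*Step 3: setup costs.* Condition on $j\notin Z$. For $i\ne j$, independence gives

$$
\Pr\big[i\notin Z,\ i\in I_{Z\cup\{i,j\}}(j,v)\big]=\frac{1-\eta}{\eta}\,\Pr\big[i\in I_{Z\cup\{j\}}(j,v)\big].
$$

Summing over $i$, we obtain

$$
\mathbb E[\omega_j(v)\mid j\notin Z]\le\frac\varepsilon2+\frac{\varepsilon(1-\eta)w}{\eta}=\frac\varepsilon2+\frac14-w\varepsilon\le\frac14.
$$

A channel $o$ of $A_j$ entering $v$ contributes at most $2\varepsilon\,\omega_j(v)f_o$ to $F'$. Hence $\mathbb E F'\le F/2$. Also $\mathbb Ef(H_Z)\le4wF=\kappa F/2$. Therefore

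$$
\mathbb E\big[f(H_Z)/\kappa+F'\big]\le F. \tag{6}
$$

*Step 4: unit costs.* Fix $t\in W$ and $\rho\ge0$. Put $R=\{j:D_j(t)\le\rho\}$ and $a=a_t(\rho)=\varepsilon|R|$. If $D_{H_Z}(t)\le\rho$, then $a'_t(\rho)\ge1$.

Suppose instead that $D_{H_Z}(t)>\rho$. Then $Z\cap R=\varnothing$, so this case has probability at most

$$
(1-\eta)^{|R|}\le e^{-a}\le\frac1{1+a}.
$$

For $j\in R$, follow the path of $A_j$ from $0$ to $t$. Let $u_j$ be its last node with $D_{H_Z}(u_j)\le D_j(u_j)$. Such a node exists because the source qualifies, and it is not $t$. Let $P_j$ be the set of nodes after $u_j$, and put $\theta_j=\min_{v\in P_j}\omega_j(v)$. For $\theta\le\theta_j$, the plan $H_{j,\theta}$ reaches $t$ within distance $\rho$.

Take distinct $i,j\in R$, and let $X=Z\cup\{i,j\}$. At every node of $P_j$, the distance in $A_j$ is strictly smaller than in any sampled arborescence. The same holds for $P_i$ and $A_i$. Thus $P_i\cup P_j$ uses only the colours $i$ and $j$ under $\varphi_X$. It is connected, since both parts contain $t$.

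By Lemma 5.2, either $i$ is counted in $\omega_j(v)$ for all $v\in P_j$, or $j$ is counted in $\omega_i(v)$ for all $v\in P_i$. Summing over the pairs gives

$$
\sum_{j\in R}\theta_j\ge\frac{\varepsilon|R|}2+\varepsilon\binom{|R|}2=\frac{\varepsilon|R|^2}2.
$$

So $a'_t(\rho)\ge2\varepsilon\sum_{j\in R}\theta_j\ge a^2$ in this case. Combining the two cases,

$$
\mathbb E\,(1-a'_t(\rho))^+\le\frac{(1-a^2)^+}{1+a}=(1-a)^+. \tag{7}
$$

*Step 5: conclusion.* Integrating (7) and adding (6) yields

$$
\mathbb E\big[f(H_Z)/\kappa+\Phi(f^Z)\big]\le\Phi(f).
$$

Adding $H_Z$ to an optimal plan for $\Psi(f^Z)$ shows that $\Psi(f)\le f(H_Z)/\kappa+\Psi(f^Z)$. The induction hypothesis applies whenever $f^Z\ne f$. Hence

$$
\Psi(f)-\Phi(f)\le\mathbb E\big[\Psi(f^Z)-\Phi(f^Z)\big]\le\Pr[f^Z=f]\,\big(\Psi(f)-\Phi(f)\big).
$$

Since $F>0$, this probability is less than one. Therefore $\Psi(f)\le\Phi(f)$. ∎

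The theorem relates the situations with and without setups. If each arc has a setup cost and a linear unit cost, stable prices cover the optimal cost of a consortium that pays its unit costs in full and the fraction $1/(8w)$ of its setups. When there are no setups, they give a core allocation.

**Corollary 5.4.** *Let $\gamma_m$ be the largest number such that every $m$-site situation, with any horizon and any number of firms, has a stable vector with $x(N)\ge\gamma_m\,c(N)$. Then $\gamma_1=1$, and for $m\ge2$,*

$$
\frac1{8m}\le\gamma_m\le\min\Big\{\frac45,\ \frac4{m+1}\Big\}.
$$

**Proof.** Theorem 4.2 gives $\gamma_1=1$, and Example 5.1 gives the bound $4/5$.

List the nodes by period, and by site within each period. Every arc between two of them joins nodes at most $m$ positions apart. The treewidth is thus at most $m$, and Theorem 5.3 gives the lower bound.

For the remaining bound, take $h=m-1$ warehouses and one retailer, and put $k=\lceil h/2\rceil$. Each warehouse can order only in the first period, at setup cost $1$, and can store goods. The retailer can neither order nor store. There is no backlogging, and all unit costs are zero.

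For each set $U$ of $k$ warehouses, create one period and one firm. That firm demands one unit at the retailer in that period. The only shipping arcs of the period go from $U$ to the retailer.

The open warehouses must meet every such $U$, so $c(N)=h-k+1$. The firms whose sets contain a given warehouse form a coalition of cost $1$. Each firm belongs to exactly $k$ of these $h$ coalitions. Every stable vector therefore satisfies

$$
\frac{x(N)}{c(N)}\le\frac{h}{k(h-k+1)}\le\frac4{h+2}=\frac4{m+1}.\qquad∎
$$

## 6 Concluding Remarks

The total balancedness of SI-games follows from the shape of their network. It holds for all nondecreasing concave costs on graphs with no $K_4$ minor, and fails for some situation on every other connected graph. With several storage sites, the order of the worst-case recoverable fraction depends only on the number of sites.

Three questions remain open.

1. The necessity part of Theorem 4.2 chooses the directions of the arcs. We have not characterized the stable networks when these directions are prescribed.
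2. Corollary 5.4 determines the order of $\gamma_m$, but not its value.
3. The prices of Theorem 5.3 solve a linear program of exponential size, and we give no polynomial algorithm for them.
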